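\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE\bf Optimal Rates for Learning Reduced Models of\\ Switched Linear Systems of Unknown Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

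\begin{document}
\maketitle

\begin{abstract}
We determine how much noisy input--output data is needed to learn the order-$r$ balanced truncation of a randomly switched linear system whose own order may be arbitrarily large. Suppose the impulse response energy decays like $\rho^k$ and the Hankel singular values have a gap after the $r$th. With $s$ equally likely modes and $N$ samples, the minimax error is $N^{-\kappa}$ up to logarithmic factors, where
\[
\kappa=\min\Big\{\frac12,\ \frac{\log(1/\rho)}{\log(\sqrt s/\rho)}\Big\}.
\]
The parametric rate is therefore attainable exactly when $s\rho^2\le1$. For a general i.i.d.\ switching law, $s$ is replaced by an effective number of modes, given by a source coding rate. The optimal algorithm replaces the singular value decomposition in the Ho--Kalman method by the eigendecomposition of a nonsymmetric product of two independent Hankel estimates, neither of which has to be accurate. It adapts to the decay rate and to the switching law. The lower bound holds for all bounded feedback inputs, but it fails for the Hankel norm once the experimenter can choose the switches.
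\end{abstract}

\section{Introduction}
Consider the switched linear system (SLS)
\begin{equation}\label{eq:sls}
x_{k+1}=A_{\theta_k}x_k+Bu_k+\eta_{k+1},\qquad y_k=Cx_k+\eta'_k ,
\end{equation}
with hidden state $x_k\in\Rb^n$, input $u_k\in\Rb^{d_u}$ and output $y_k\in\Rb^{d_y}$. The switches $\theta_k\in\{1,\dots,s\}$, $s\ge2$, are observed, and are i.i.d.\ with a law $p$ of full support. When $n$ is unknown and possibly huge, Sarkar, Rakhlin and Dahleh \cite{srd} proposed to learn the order-$r$ balanced truncation $M_r$ of \eqref{eq:sls}. They estimate the infinite Hankel matrix from $N$ rollouts with error
\[
\wt O(N^{-\Delta_s/2}),\qquad \Delta_s=\frac{\log(1/\rho)}{\log(s/\rho)},
\]
where $\rho<1$ is the mean-square decay rate. A perturbation argument then gives the same rate for $M_r$.

The model $M_r$ has a fixed number of parameters, although each of them depends on the whole system. We ask whether it can be learned without learning the system, and in particular whether it can be learned at the rate $N^{-1/2}$. The first answer is yes. The second depends on $\rho$ and $p$, for a reason that is specific to switching.

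\begin{example}\label{ex:fork}
Let $\Bc$ be a large set of equally likely switch histories of one length, and attach a random sign $\xi_b$ to each $b\in\Bc$. Suppose that an impulse followed by the history $b$ produces the output $\xi_b$ if the next mode is $1$, and $\nu\xi_b$ if the next mode is $2$. The sign $\nu=\pm1$ determines the inner product of two rows of the Hankel matrix, so in general it affects the balanced truncation. Each occurrence of $b$ reveals only one continuation. Hence the data say nothing about $\nu$ until some history has been seen twice. This takes about $\sqrt{|\Bc|}$ visits to $\Bc$, whereas learning the signs $\xi_b$ takes about $|\Bc|$ visits.
\end{example}

We show that this obstruction determines the minimax rate.

\subsection{Related Work}
Balanced truncation of SLS is developed in \cite{kmd,pwl}. For linear time invariant systems, the Hankel matrix itself can be learned at a nearly parametric rate, with known \cite{oo} or unknown \cite{srdlti} order, so our question does not arise. For SLS the closest work is \cite{srd}, whose rate is the best we know of for $M_r$ when the order is unknown. R\'acz, Petreczky and Dar\'oczy \cite{rpd} obtain the rate $N^{-1/2}$ for a full realization from one trajectory. They need the order and a nonsingular $n\times n$ Hankel submatrix to be known, and their constants depend on both. The bounds of \cite{sjfd} for bilinear systems concern all Markov parameters up to a given length, and grow exponentially with that length. None of these papers gives a lower bound for reduced models of SLS.

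Several of our tools come from elsewhere. A transition between parametric and slower rates is classical for quadratic functionals \cite{br,dn}, as are lower bounds built from random signs. Chen, Cheng and Fan \cite{ccf} showed that eigenvalues of a nonsymmetric data matrix can be less biased than its singular values. Bordenave, Coste and Nadakuditi \cite{bcn} used the cross product of two halves of the data for matrix completion; see also \cite{bclq}. For a long incoherent matrix of low rank, one side of the singular structure can be recovered from about the square root of the number of entries \cite{ms,sz}. Our matrix has unbounded rank, is long in both directions and has repeated entries, and we must also recover the action of the shifts on its singular subspace. Finally, our choice of switch sequences is the universal code of the method of types \cite{ck}, and our model selection rule is Lepski's \cite{lep}, a version of which is also used in \cite{srd}.

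\section{Preliminaries}
A word $w=w_1\cdots w_k$ is a switch sequence with the latest switch on the left. Its length is $|w|=k$, and
\[
p_w=p_{w_1}\cdots p_{w_k},\qquad A_w=A_{w_1}\cdots A_{w_k},\qquad \Theta_w=CA_wB,\qquad h_w=\sqrt{p_w}\,\Theta_w .
\]
The Hankel matrix $H$ has blocks $H_{a,b}=h_{ab}$, indexed by pairs of words, and singular values $\sigma_1\ge\sigma_2\ge\cdots$. The shifts are $(R_kx)_a=x_{ak}$, and $e$ is the block coordinate vector of the empty word. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sym X=(X+X^\top)/2$.

\begin{definition}[\cite{srd}]
Let $U$ hold the first $r$ left singular vectors of $H$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. The balanced truncation $M_r$ consists of $\Sigma$ and
\[
C^{(r)}=e^\top U\Sigma^{1/2},\qquad A_k^{(r)}=p_k^{-1/2}\Sigma^{-1/2}U^\top R_kU\Sigma^{1/2},\qquad B^{(r)}=\Sigma^{-1/2}U^\top He .
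\]
\end{definition}
The factor $p_k^{-1/2}$ follows Algorithm~4 of \cite{srd}. We compare models of order $r$ by the pseudometric
\[
d(M,M')=\min_{Q^\top Q=I}\ \max_k\ \max\big\{\|CQ-C'\|,\ \|Q^\top A_kQ-A_k'\|,\ \|Q^\top B-B'\|,\ \|Q^\top\Sigma Q-\Sigma'\|\big\}.
\]
We also use the stochastic $L_2$ distance \cite{kmd}, defined from the noiseless outputs by $\Delta_{M,M'}^2=\sup_{|u|\le1}\Ex_\theta|y_M-y_{M'}|^2$.

\begin{definition}
With $\Ent$ the Shannon entropy and $q$ ranging over laws on the modes, the effective number of modes $s_*$ and the exponent $\kappa$ are
\begin{equation}\label{eq:kappa}
\log s_*=\max\{\Ent(q):\KL(q\|p)\le\log(1/\rho)\},\qquad
\kappa=\min\Big\{\frac12,\ \frac{\log(1/\rho)}{\log(\sqrt{s_*}/\rho)}\Big\}.
\end{equation}
We abbreviate $\lambda=\log(1/\rho)$ and $\chi=\log s_*$.
\end{definition}
Always $1<s_*\le s$, with $s_*=s$ for uniform $p$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p,\rho,r,d_u,d_y$ and on the constants $\beta,g$ of Section~\ref{sec:data}. They never depend on $n$. A tilde also hides powers of the logarithm of the sample size. An event holds with high probability (w.h.p.) if, for each $c>0$, its probability is at least $1-N^{-c}$ for all large $N$, uniformly over the model class.

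\section{Contributions}
\begin{itemize}
\item We construct a mean-square stable estimate of $M_r$ with error $\wt O(N^{-\kappa})$ in both distances (Theorem~\ref{thm:adapt}). It uses no knowledge of $n,p,\rho,\beta$ or $g$. The exponent exceeds $\Delta_s/2$ for every $p$ and $\rho$; see Table~\ref{tab}.
\item We prove a matching lower bound for every $p$, $\rho$ and $r$ (Theorem~\ref{thm:lower}). It applies to each of $\sigma_1,\dots,\sigma_r$ separately, and it allows any rollout lengths and any bounded feedback input. Thus the rate $\wt O(N^{-1/2})$ is attainable if and only if $s_*\rho^2\le1$.
\item We show that control over the switches removes the threshold for the Hankel norm $\sigma_1$ (Proposition~\ref{prop:active}).
\end{itemize}

\begin{table}[H]\centering
\begin{tabular}{cccc}\toprule
$p$&$\rho$&exponent $\Delta_s/2$ of \cite{srd}&optimal exponent $\kappa$\\\midrule
$(0.5,\,0.5)$&$0.7$&$0.170$&$0.5$\\
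$(0.5,\,0.5)$&$0.9$&$0.066$&$0.233$\\
$(0.999,\,0.001)$&$0.9$&$0.066$&$0.5$\\\bottomrule
\end{tabular}
\caption{Error exponents for the reduced model.}\label{tab}
\end{table}

\section{Problem Formulation and Discussion}
\subsection{Data Generation}\label{sec:data}
Let $\Mc$ be the class of mean-square stable SLS with switching law $p$, of any finite order, that satisfy the following assumption.

\begin{assumption}\label{as:class}
For all words $w$ and all $k\ge0$,
\[
\max\{\|CA_wB\|_F,\|CA_w\|_F\}\le\beta,\qquad \sum_{|w|=k}\|h_w\|_F^2\le\beta^2\rho^k .
\]
Moreover $\sigma_r-\sigma_{r+1}\ge g>0$.
\end{assumption}
The first condition is part of Assumption~2 of \cite{srd}. The second is the decay estimate behind the truncation bound of that paper, with the constant fixed across orders. The gap makes $M_r$ well defined.

\begin{assumption}
Inputs, switches and noises are mutually independent, also across time and rollouts. The inputs are $\mathcal N(0,I)$, each noise vector satisfies $\Ex\exp\langle v,\eta\rangle\le\exp(|v|^2/2)$, and $x_0=0$.
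\end{assumption}

Put $L=\lceil\log^2N\rceil$. We collect three batches, numbered $0,1,2$, of $N$ rollouts of length $L+1$. In a rollout write $y=y_{L+1}$, $v_k=u_{L-k}$ and $\omega_k=\theta_L\cdots\theta_{L-k+1}$. Unrolling \eqref{eq:sls} gives
\begin{equation}\label{eq:moment}
\Ex[\,yv_k^\top\mid\theta\,]=\Theta_{\omega_k},\qquad 0\le k\le L .
\end{equation}
Let $\wh p$ be the mode frequencies in batch $0$. By Hoeffding's inequality, w.h.p.\ $|\wh p_i-p_i|\le N^{-1/2}$ for all $i$. On this event
\begin{equation}\label{eq:phat}
\wh p_w/p_w=1+O(L/\sqrt N),\qquad |w|\le L .
\end{equation}
The analysis of the algorithm is conditional on batch $0$ and on this event.

\subsection{Significance of $s_*$}
Let $\tau(w)$ be the number of distinct rearrangements of $w$. For a target accuracy $\epsilon$, put $D=(N\epsilon)^2$ and
\[
\Wc=\{w:|w|\le L,\ \tau(w)\le D,\ \wh p_w\ge\epsilon/D\},\qquad
\Sc=\{a:|a|\le L,\ \tau(a)\le\sqrt D\}.
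\]
We estimate $h_w$ only for $w\in\Wc$. Let $\Pi$ be the coordinate projection on $\Sc$, and $\Pi^\perp=I-\Pi$.

\begin{proposition}\label{prop:window}
Let $N^{-\kappa}\le\epsilon\le1$.
\begin{enumerate}
\item[(a)] $|\Wc|=O(L^sD)$ and $|\Sc|=O(L^sN\epsilon)$.
\item[(b)] If $ab\in\Wc$, then $a\in\Sc$ or $b\in\Sc$.
\item[(c)] If $0\le f_w\le(1+|w|)^4p_w$ for all $w$ and $\sum_{|w|=k}f_w\le(1+k)^4\rho^k$ for all $k$, then $\sum_{w\notin\Wc}f_w=O(L^{s+4}\epsilon)$.
\end{enumerate}
\end{proposition}
The proof is in Section~\ref{app:window}. It shows that about $D$ words capture all but about $D^{-\lambda/\chi}$ of the energy. Informally, each estimated $h_w$ has variance $1/N$. Estimating $H$ then costs a squared error $D/N$, while an inner product of two independent error vectors has size only $\sqrt D/N$. Balancing the latter against $D^{-\lambda/\chi}$ gives \eqref{eq:kappa}. Since our choice has $D\ge N$, we estimate about as many parameters as there are samples, or more. The error in $H$ need not tend to zero, and the usual perturbation bounds do not apply.

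\section{Algorithmic Details}
The algorithm has three steps. It forms two independent Hankel estimates, extracts a model from their product, and selects $\epsilon$ from the data.

\subsection{Hankel Submatrix Estimation}
\begin{algorithm}[H]
\caption{Two Hankel estimates}\label{alg:hankel}
\begin{algorithmic}[1]
\State In each rollout and for $0\le k\le L$, set $\zeta_k=yv_k^\top\mathbf 1\{|y||v_k|\le L^3\}$.
\State For $j=1,2$ and $w\in\Wc$, set $\wh h^{(j)}_w=\frac1{N\sqrt{\wh p_w}}\sum_{\text{batch }j}\mathbf 1\{\omega_{|w|}=w\}\,\zeta_{|w|}$. Set $\wh h^{(j)}_w=0$ for $w\notin\Wc$.
\State \textbf{Return} $\wh H_j=[\wh h^{(j)}_{ab}]_{a,b}$ for $j=1,2$.
\end{algorithmic}
\end{algorithm}
These matrices have polynomially many nonzero entries. Let $\bar H$ be their common mean and $E_j=\wh H_j-\bar H$. Although $E_j$ may be large, certain compressions and cross products are small.

\begin{proposition}\label{prop:noise}
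Let $N^{-\kappa}\le\epsilon\le1$ and $\alpha=L^{s+12}\epsilon$.
\begin{enumerate}
\item[(a)] If fixed matrices $F,G$ have operator norms $O(1)$ and squared Frobenius norms $O(L^sN\epsilon)$, then w.h.p.\ $\|FE_jG\|=O(\sqrt\alpha)$.
\item[(b)] If $Y$ is a fixed $0$--$1$ matrix with at most one $1$ in each row and column, then w.h.p.
\[
\|\Pi E_1YE_2^\top\Pi\|=O(\alpha)\qquad\text{and}\qquad\|\Pi E_2^\top YE_1\Pi\|=O(\alpha).
\]
\end{enumerate}
\end{proposition}
The proof is in Section~\ref{app:noise}.

\subsection{Parameter Estimation}
Balanced truncation compresses the shifts to the dominant eigenspace of $HH^\top$. We compress them obliquely, using the right and left eigenvectors of $\wh H_1\wh H_2^\top$.

\begin{algorithm}[H]
\caption{Learning the reduced model}\label{alg:model}
\begin{algorithmic}[1]
\State Factor the spectral projector of $\wh H_1\wh H_2^\top$ for its $r$ eigenvalues of largest modulus as $\wh U\wh U^\#$, with real factors and $\wh U^\#\wh U=I_r$. Set $\wh\Lambda=\wh U^\#\wh H_1\wh H_2^\top\wh U$.
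\State Set $\wh U'=(\Pi\wh H_1+\Pi^\perp\wh H_2)\wh H_2^\top\wh U\wh\Lambda^{-1}$ and $\Gamma=\sym(\wh U'^\top\wh U)$.
\State Replace $(\wh U,\wh U^\#,\wh\Lambda)$ by $(\wh U\Gamma^{-1/2},\ \Gamma^{1/2}\wh U^\#,\ \Gamma^{1/2}\wh\Lambda\Gamma^{-1/2})$.
\State \textbf{Return} the model $\wh M_\epsilon$ given by $\wh\Sigma=(\sym\wh\Lambda)^{1/2}$ and
\[
\wh C=e^\top\wh U\wh\Sigma^{1/2},\qquad \wh A_k=\wh p_k^{-1/2}\wh\Sigma^{-1/2}\wh U^\#R_k\wh U\wh\Sigma^{1/2},\qquad \wh B=\wh\Sigma^{-1/2}\wh U^\#\wh H_1e .
\]
\end{algorithmic}
\end{algorithm}
Steps 2 and 3 only fix the state coordinates. They use $\Gamma$ in place of $\wh U^\top\wh U$, which is inflated by noise. The algorithm reports failure if a step is undefined.

\begin{theorem}\label{thm:fixed}
Let $M\in\Mc$ and $N^{-\kappa}\le\epsilon\le L^{-s-13}$. Then w.h.p.\ Algorithm~\ref{alg:model} succeeds and $d(\wh M_\epsilon,M_r)=O(L^{s+12}\epsilon)$.
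\end{theorem}
The proof is in Section~\ref{app:fixed}. By Proposition~\ref{prop:window}(b), $\wh H_j$ is the sum of a matrix with few rows and a matrix with few columns. This lets us express the output entirely through the quantities controlled in Proposition~\ref{prop:noise}. When $s_*\rho^2\le1$, the choice $\epsilon=N^{-1/2}$ is already optimal.

\subsection{Model Selection}
Run both algorithms for every $\epsilon=2^iN^{-1/2}\le L^{-s-13}$, $i\ge0$, and discard the failures. Let $\wh\epsilon$ be the smallest remaining value such that
\begin{equation}\label{eq:lepski}
d(\wh M_{\wh\epsilon},\wh M_\epsilon)\le L^{s+13}\epsilon\qquad\text{for all remaining }\epsilon\ge\wh\epsilon .
\end{equation}
The final estimate is $\wh M=\wh M_{\wh\epsilon}$.

\begin{theorem}\label{thm:adapt}
Let $M\in\Mc$. W.h.p.\ $\wh M$ is mean-square stable under $p$, and
\[
d(\wh M,M_r)+\Delta_{\wh M,M_r}=O(L^{s+13}N^{-\kappa}).
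\]
\end{theorem}
\begin{proof}
Let $\epsilon_*$ be the smallest grid value with $\epsilon_*\ge N^{-\kappa}$. For large $N$ it exists and is at most $2N^{-\kappa}$. W.h.p.\ Theorem~\ref{thm:fixed} holds at all grid values $\epsilon\ge\epsilon_*$. Then $\epsilon_*$ passes the test \eqref{eq:lepski}, so $\wh\epsilon\le\epsilon_*$. Hence
\[
d(\wh M,M_r)\le L^{s+13}\epsilon_*+d(\wh M_{\epsilon_*},M_r)=O(L^{s+13}N^{-\kappa}).
\]
The remaining claims follow from Proposition~\ref{prop:stable}.
\end{proof}

\section{Lower Bounds}
We now allow more general experiments. There may be any number of rollouts, with arbitrary fixed lengths of sum $T$. The inputs are either i.i.d.\ standard Gaussian, or bounded by $\log T$ and chosen by any rule that sees the past outputs and all the switches. The noises are standard Gaussian, and $p,\rho,\beta,g$ are known.

\begin{theorem}\label{thm:lower}
For each $r\ge1$ there is $g_0=g_0(r,\rho,\beta)>0$ such that the following holds for $g\le g_0$ and all large $T$. For every such experiment and every estimator $\wh M$, there is $M\in\Mc$ for which
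\[
d(\wh M,M_r)=\wt\Omega(T^{-\kappa})
\]
with probability at least $1/3$. The same statement holds for the loss $\Delta_{\wh M,M_r}$, and for estimating $\sigma_i$, for each $i\le r$.
\end{theorem}
The proof, in Section~\ref{app:lower}, develops Example~\ref{ex:fork}. Our algorithm uses $T=3N(L+1)$ observations, so Theorems~\ref{thm:adapt} and~\ref{thm:lower} match up to logarithms.

\begin{remark}\label{rem:full}
For comparison, a routine argument at the end of Section~\ref{app:lower} shows that every estimator of the whole Hankel matrix has $\sup_\Mc\Ex\|\wh H-H\|^2=\wt\Omega(T^{-\lambda/(\lambda+\chi)})$. Since $\lambda/(\lambda+\chi)<2\kappa$, the reduced model is polynomially easier to learn than $H$.
\end{remark}

Theorem~\ref{thm:lower} says that designing the input does not improve the exponent. Designing the switches can, because a history can then be replayed with different continuations.

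\begin{proposition}\label{prop:active}
Let $M\in\Mc$ with $r=1$, let $p$ be known, and suppose that the switch sequence of each rollout can be prescribed. For every $\rho<1$, w.h.p.\ $\sigma_1$ can be estimated with error $\wt O(N^{-1/2})$ from $N$ rollouts of length at most $2L+1$.
\end{proposition}
The proof is in Section~\ref{app:active}.

\section{Discussion}
We have found the optimal exponent for learning a balanced truncation of fixed order, uniformly over the order of the true system. The hard systems have order polynomial in $T$. There is thus no conflict with parametric bounds whose constants depend on $n$, such as those of \cite{rpd}.

The results treat $r$, $g$ and $p$ as fixed. The logarithmic factors are large and have not been optimized, so the selection rule \eqref{eq:lepski} is of theoretical interest only. We have not proved the upper bound for a single trajectory or for Markov switching, and we have not extended Proposition~\ref{prop:active} from $\sigma_1$ to all of $M_r$.

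\appendix
\section{Probabilistic Inequalities}
\begin{proposition}[Matrix Bernstein \cite{tropp}]\label{prop:bern}
Let $X_i$ be independent $d_1\times d_2$ matrices with $\|X_i\|\le R$, $\|\sum\Ex X_iX_i^\top\|\le v$ and $\|\sum\Ex X_i^\top X_i\|\le v$. With probability at least $1-(d_1+d_2)\exp(-x)$, we have $\|\sum(X_i-\Ex X_i)\|=O(\sqrt{vx}+Rx)$.
\end{proposition}
\begin{proposition}[Hoeffding in Hilbert space \cite{pin}]\label{prop:hoeff}
The average of $m$ independent vectors of norm at most $R$ is within $O(R\sqrt{x/m})$ of its mean with probability at least $1-2\exp(-x)$.
\end{proposition}
\begin{proposition}[Types \cite{ck}]\label{prop:types}
Let $\mathcal T$ be the set of rearrangements (the type class) of a word of length $k$ with letter frequencies $q$. Then $|\mathcal T|\exp(-k\Ent(q))$ and $p(\mathcal T)\exp(k\KL(q\|p))$ both lie in $[(k+1)^{-s},1]$, where $p(\mathcal T)=\sum_{w\in\mathcal T}p_w$.
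\end{proposition}

\section{Results on Systems Theory}
For a vector $x$ with blocks indexed by words, define
\[
|x|_*^2=\sup_a\frac{|x_a|^2}{(1+|a|)p_a}+\sup_k\rho^{-k}\sum_{|a|=k}|x_a|^2 .
\]
Clearly $|x|=O(|x|_*)$.

\begin{proposition}\label{prop:smooth}
If a Hankel matrix satisfies $\|h_w\|_F^2=O(p_w)$ and $\sum_{|w|=k}\|h_w\|_F^2=O(\rho^k)$, then $|Hx|_*=O(|x|)$ and $|H^\top x|_*=O(|x|)$.
\end{proposition}
\begin{proof}
Block row $a$ has squared Frobenius norm $O(\sum_{j\ge0}\min\{p_a,\rho^j\})=O(p_a(1+\log(1/p_a)))=O((1+|a|)p_a)$. The rows of length $k$ together have squared Frobenius norm $O(\sum_{j\ge k}\rho^j)=O(\rho^k)$. Apply Cauchy--Schwarz. Columns are treated in the same way.
\end{proof}

\begin{proposition}[Uniform stability]\label{prop:stable}
There is a constant $c>0$ such that, for $M\in\Mc$, every model $M'$ with $d(M',M_r)\le c$ is mean-square stable and has $\Delta_{M',M_r}=O(d(M',M_r))$.
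\end{proposition}
\begin{proof}
Put $\wt A_k=U^\top R_kU$. These matrices are similar to $\sqrt{p_k}A_k^{(r)}$ through $\Sigma^{1/2}$, whose condition number is $O(1)$. For a unit vector $x\in\Rb^r$ let $m_j=\sum_{|w|=j}|\wt A_wx|^2$.

The family $(U\wt A_wx)_{|w|=j}$ arises from $Ux$ by applying, $j$ times, the contraction $v\mapsto(R_kv)_k$ followed by the projection $UU^\top$ on each component. The part removed at step $i+1$ has squared norm at most $m_i-m_{i+1}$. Without the projections the result would have squared norm $\sum_{|a|\ge j}|(Ux)_a|^2$. This is $O(\rho^j)$ by Proposition~\ref{prop:smooth}, since $U=HH^\top U\Sigma^{-2}$. Therefore
\[
\sqrt{m_j}\le O(\rho^{j/2})+\sum_{i<j}\sqrt{m_i-m_{i+1}}\le O(\rho^{j/2})+\sqrt{j(1-m_j)} .
\]
Fix a constant $j$ for which the first term is at most $1/2$. Then $m_j\le1-1/(16j)$, that is, $\|\sum_{|w|=j}\wt A_w^\top\wt A_w\|\le1-1/(16j)$.

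A bound below $1$ persists for $M'$ when $c$ is small. These norms are submultiplicative in $j$, so for both models they are $O(\gamma^j)$ for all $j$, with a constant $\gamma<1$. This gives stability. Changing one factor at a time now shows that
\[
\Big(\sum_{|w|=j}p_w\|\Theta_w(M')-\Theta_w(M_r)\|_F^2\Big)^{1/2}=O\big((j+1)\gamma^{j/2}d(M',M_r)\big).
\]
By Minkowski's inequality, $\Delta_{M',M_r}$ is at most the sum of the left sides over $j$.
\end{proof}

\section{Proofs from the Main Paper}
\subsection{Proof of Proposition~\ref{prop:window}}\label{app:window}
There are at most $(L+1)^s$ type classes of length at most $L$, which gives (a). Concatenating rearrangements shows that $\tau(ab)\ge\tau(a)\tau(b)$, which gives (b).

For (c), we first claim that every law $q$ satisfies
\begin{equation}\label{eq:ent}
\max\{\lambda,\KL(q\|p)\}\ge(\lambda/\chi)\Ent(q).
\end{equation}
If $\KL(q\|p)\le\lambda$, this is the definition of $\chi$. Otherwise put $t=\lambda/\KL(q\|p)$ and $q'=tq+(1-t)p$. Convexity gives $\KL(q'\|p)\le\lambda$, and concavity gives $\chi\ge\Ent(q')\ge t\Ent(q)$.

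There are three kinds of words outside $\Wc$. Those with $|w|>L$ contribute $O(L^4\rho^L)=O(\epsilon)$. Those with $|w|\le L$, $\tau(w)\le D$ and $\wh p_w<\epsilon/D$ contribute $O(L^sD\cdot L^4\epsilon/D)$, by \eqref{eq:phat}. The rest lie in type classes of length $k\le L$ and size above $D$, for which $k\Ent(q)\ge\log D$. By Proposition~\ref{prop:types} and \eqref{eq:ent}, each such class contributes at most
\[
(1+L)^4\exp\big(-k\max\{\lambda,\KL(q\|p)\}\big)\le(1+L)^4D^{-\lambda/\chi}.
\]
Finally, $D^{-\lambda/\chi}\le\epsilon$ because $\epsilon\ge N^{-2\lambda/(2\lambda+\chi)}$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}
In this proof a row index $a$ is a word together with an output coordinate, and a column index $b$ is a word together with an input coordinate. Let $F$ have columns $f_a$ and let $G$ have rows $g_b^\top$, both independent of batch $j$. Let $Z_F$ be diagonal with entries $(\sum_{a:ab\in\Wc}|f_a|^2)^{1/2}$. We claim that w.h.p.
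\begin{equation}\label{eq:fine}
\|FE_jG\|=O(L^6)\Big(\frac{\|F\|\|G\|_F+\|Z_FG\|}{\sqrt N}+\sqrt\epsilon\,\|F\|\max_b|g_b|\Big).
\end{equation}
Split $\wh H_j$ into $O(L^2)$ parts according to the two word lengths and the two coordinates. In one part, a rollout contributes
\[
X=\frac{\zeta\,\mathbf 1\{ab\in\Wc\}}{N\sqrt{\wh p_{ab}}}\,f_ag_b^\top,\qquad|\zeta|\le L^3,
\]
where $(a,b)$ occurs with probability $p_{ab}\le2\wh p_{ab}$. On $\Wc$ we have $1/(N\sqrt{\wh p_{ab}})\le\sqrt\epsilon$. Also
\[
\Ex XX^\top\preceq2L^6N^{-2}\|G\|_F^2\,FF^\top,\qquad \Ex X^\top X\preceq2L^6N^{-2}\,G^\top Z_F^2G .
\]
The summands act between fixed subspaces of dimension polynomial in $N$. Proposition~\ref{prop:bern} with $x=L$ gives \eqref{eq:fine}. Since $\|Z_F\|\le\|F\|_F$, it follows that w.h.p.
\begin{equation}\label{eq:crude}
\|FE_jG\|=O(L^6)\Big(\frac{\|F\|\|G\|_F+\|F\|_F\|G\|}{\sqrt N}+\sqrt\epsilon\,\|F\|\|G\|\Big).
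\end{equation}
This proves (a).

For (b), put $G=YE_2^\top\Pi$ and $Z=Z_\Pi$. Proposition~\ref{prop:window}(a) gives $\|Z\|^2=O(L^sN\epsilon)$ and $\|Z\|_F^2=O(L|\Wc|)=O(L^{s+1}N^2\epsilon^2)$. We apply \eqref{eq:crude} to $E_2$ three times.
\begin{itemize}
\item With $\Pi$ on the left and a coordinate vector on the right, and a union bound, $\max_b|g_b|=O(L^{6+s/2}\sqrt\epsilon)$.
\item With the projection on $\Wc$ on the left and $e$ on the right, $\|G\|_F\le\|E_2\|_F=O(\sqrt L\|E_2e\|)=O(L^{6+s}\sqrt N\epsilon)$.
\item With $\Pi$ on the left and $Y^\top Z$ on the right, $\|ZG\|=O(L^{6+s}\sqrt N\epsilon)$.
\end{itemize}
Now condition on batch $2$ and apply \eqref{eq:fine} to $E_1$ with $F=\Pi$. This gives $\|\Pi E_1G\|=O(L^{s+12}\epsilon)$. Exchanging rows with columns, and the two batches, gives the other bound. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Here $\alpha=L^{s+12}\epsilon\le1/L$. Extend $|\cdot|_*$ to complex vectors and to direct sums, and let it be the Euclidean norm on spaces of fixed dimension. Call a nonrandom operator $X$ \emph{regular} if $X$ and $X^\top$ have norm $O(1)$ with respect to both $|\cdot|$ and $|\cdot|_*$. The operators $\Pi,R_k,e$ are regular by inspection, and $H,U$ are regular by Proposition~\ref{prop:smooth}.

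Write $\wh X\simeq X$ if $X$ is regular and
\[
\|\wh X-X\|=O(\sqrt\alpha),\qquad x^\top(\wh X-X)x'=O(\alpha)
\]
hold w.h.p.\ for each fixed pair with $|x|_*,|x'|_*\le1$, with uniform constants. For matrices of fixed size this means $\wh X=X+O(\alpha)$. The relation is preserved by sums and transposes. It is also preserved by products, and by inverses when $X^{-1}$ is regular, because in operator norm
\[
\wh X\wh Y-XY=(\wh X-X)Y+X(\wh Y-Y)+O(\alpha),\qquad
\wh X^{-1}-X^{-1}=-X^{-1}(\wh X-X)X^{-1}+O(\alpha).
\]
Let $\varrho=(\sigma_r^2+\sigma_{r+1}^2)/2$. The \emph{outer projector} of an operator is its spectral projector for $\{|z|>\varrho\}$.

\begin{proposition}\label{prop:pert}
Suppose that $\wh F\simeq F$ and that $(z-F)^{-1}$ is regular, uniformly on $|z|=\varrho$. Suppose that the outer projector of $F$ is $XX^\#$, with regular factors and $X^\#X=I_r$. Then w.h.p.\ the outer projector of $\wh F$ is $\wh X\wh X^\#$, where $\wh X^\#\wh X=I_r$, $\wh X\simeq X$ and $\wh X^\#\simeq X^\#$.
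\end{proposition}
\begin{proof}
On the circle $(z-\wh F)^{-1}\simeq(z-F)^{-1}$, and w.h.p.\ both sides are $O(1)$-Lipschitz in $z$. The outer projector of $\wh F$ is $\wh P=I-\frac1{2\pi\mathrm i}\oint(z-\wh F)^{-1}dz$. A Riemann sum with $N$ nodes and a union bound give $\wh P\simeq XX^\#$. Projectors at distance less than $1$ have equal rank. Take $\wh X=\wh PX$ and $\wh X^\#=(X^\#\wh PX)^{-1}X^\#\wh P$.
\end{proof}

\paragraph{Step 1: the bias.} Given the switches, $y$ is subgaussian with variance proxy $O(L)$, by Assumption~\ref{as:class}. So the cutoff in Algorithm~\ref{alg:hankel} changes \eqref{eq:moment} by $\exp(-\Omega(L^2))$. For $w\in\Wc$, the blocks of $\bar H$ are therefore
\[
\bar h_w=\sqrt{p_w/\wh p_w}\,\big(h_w+O(\sqrt{p_w}\rho^L)\big).
\]
Thus Proposition~\ref{prop:smooth} applies to $\bar H$. By \eqref{eq:phat}, $\|\bar H-H+H'\|_F=O(L/\sqrt N)=O(\alpha)$, where $H'$ is the part of $H$ with $ab\notin\Wc$.

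Proposition~\ref{prop:window}(c) gives $\|H'\|_F^2=\sum_{w\notin\Wc}(|w|+1)\|h_w\|_F^2=O(\alpha)$. Let $|x|_*,|x'|_*\le1$ and put $\gamma_w=\sum_{ab=w}|x_a||x'_b|$. Then
\begin{equation}\label{eq:conv}
\gamma_w^2\le(1+|w|)^4p_w,\qquad\sum_{|w|=k}\gamma_w^2\le(1+k)^2\rho^k .
\end{equation}
Cauchy--Schwarz and Proposition~\ref{prop:window}(c) give $|x^\top H'x'|\le\sum_{w\notin\Wc}\|h_w\|\gamma_w=O(\alpha)$. Hence $\bar H\simeq H$.

The circle $|z|=\varrho$ is at distance at least $g^2/2$ from the spectrum of $HH^\top$. So the resolvents of $HH^\top$ and $\bar H\bar H^\top$ are $O(1)$ there. They are regular by Proposition~\ref{prop:smooth} and the general identity
\begin{equation}\label{eq:push}
(z-KJ)^{-1}=z^{-1}\big(I+K(z-JK)^{-1}J\big),
\end{equation}
used with $J=I$. Proposition~\ref{prop:pert} gives nonrandom factors $\bar U\simeq U$ and $\bar U^\#\simeq U^\top$ of the outer projector of $\bar H\bar H^\top$. With $\bar\Lambda=\bar U^\#\bar H\bar H^\top\bar U$, the product rule yields
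\begin{equation}\label{eq:five}
\big(e^\top\bar U,\ \bar U^\#R_k\bar U,\ \bar U^\#\bar He,\ \bar\Lambda,\ \bar U^\top\bar U\big)
=\big(e^\top U,\ U^\top R_kU,\ U^\top He,\ \Sigma^2,\ I\big)+O(\alpha).
\end{equation}
Both $\bar U=\bar H\bar H^\top\bar U\bar\Lambda^{-1}$ and $\bar U^\#=\bar\Lambda^{-1}\bar U^\#\bar H\bar H^\top$ are regular.

\paragraph{Step 2: a factorization.} Proposition~\ref{prop:window}(b) says that $\Pi^\perp\wh H_j\Pi^\perp=0$. Hence
\[
\wh H_j=\wh J_j\wh V_j,\qquad \wh J_j=\begin{bmatrix}\Pi&\Pi^\perp\wh H_j\Pi\end{bmatrix},\qquad
\wh V_j=\begin{bmatrix}\Pi\wh H_j\\ \Pi\end{bmatrix}.
\]
Put $R_0=I$, and for $0\le k\le s$ define
\begin{align*}
\wh S=\wh V_1\wh V_2^\top&=\begin{bmatrix}\Pi\wh H_1\wh H_2^\top\Pi&\Pi\wh H_1\Pi\\ \Pi\wh H_2^\top\Pi&\Pi\end{bmatrix},\\
\wh G_k=\wh J_2^\top R_k\wh J_1&=\begin{bmatrix}\Pi R_k\Pi&\Pi R_k\Pi^\perp\wh H_1\Pi\\ \Pi\wh H_2^\top\Pi^\perp R_k\Pi&\Pi\wh H_2^\top\Pi^\perp R_k\Pi^\perp\wh H_1\Pi\end{bmatrix}.
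\end{align*}
Let $J,V,S,G_k$ be the regular operators obtained by replacing both estimates with $\bar H$. We claim that
\begin{equation}\label{eq:small}
\wh S\simeq S,\qquad\wh G_k\simeq G_k,\qquad\wh V_1e\simeq Ve,\qquad e^\top\wh J_1=e^\top J .
\end{equation}
The last identity holds because $\Pi e=e$. For the others, substitute $\wh H_j=\bar H+E_j$. The terms containing both $E_1$ and $E_2$ are $O(\alpha)$ by Proposition~\ref{prop:noise}(b). Every other error term, or its transpose, is $FE_jG$ with regular $F,G$ that each contain a factor $\Pi$. Such a term has norm $O(\sqrt\alpha)$ by Proposition~\ref{prop:noise}(a). Its bilinear forms are $x^\top E_jx'$ with $|x|_*,|x'|_*=O(1)$. By \eqref{eq:conv}, one rollout contributes $O(L^6/N)$ to $x^\top\wh H_jx'$. Hoeffding's inequality gives $x^\top E_jx'=O(L^7/\sqrt N)=O(\alpha)$ w.h.p., which proves \eqref{eq:small}.

\paragraph{Step 3: exchanging the factors.} Put $\wh K=\wh V_1\wh H_2^\top=\wh S\wh J_2^\top$ and $K=SJ^\top$. Then $\wh J_1\wh K=\wh H_1\wh H_2^\top$ and $JK=\bar H\bar H^\top$. The products in the opposite order satisfy
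\[
\wh F:=\wh K\wh J_1=\wh S\wh G_0\ \simeq\ SG_0=KJ=:F .
\]
The resolvent of $F$ is regular by \eqref{eq:push}. Reversing a product preserves the nonzero eigenvalues and their multiplicities. The regular operators $X=K\bar U\bar\Lambda^{-1}$ and $X^\#=\bar U^\#J$ satisfy $FX=X\bar\Lambda$, $X^\#F=\bar\Lambda X^\#$ and $X^\#X=I_r$. They therefore factor the outer projector of $F$. Moreover $JX=\bar U$ and $\bar\Lambda^{-1}X^\#K=\bar U^\#$.

Take $\wh X,\wh X^\#$ from Proposition~\ref{prop:pert}, and set
\[
\wh\Lambda=\wh X^\#\wh F\wh X,\qquad\wh U=\wh J_1\wh X,\qquad\wh U^\#=\wh\Lambda^{-1}\wh X^\#\wh K .
\]
Then $\wh H_1\wh H_2^\top\wh U=\wh U\wh\Lambda$, $\wh U^\#\wh H_1\wh H_2^\top=\wh\Lambda\wh U^\#$ and $\wh U^\#\wh U=I_r$. The matrix $\wh H_1\wh H_2^\top$ has exactly $r$ eigenvalues outside the circle, namely those of $\wh\Lambda$. So this is a valid choice in line 1 of Algorithm~\ref{alg:model}. For this choice, line 2 gives $\wh U'=\wh J_2\wh K\wh U\wh\Lambda^{-1}=\wh J_2\wh X$. Consequently
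\begin{gather*}
e^\top\wh U=e^\top J\wh X,\qquad \wh U^\#R_k\wh U=\wh\Lambda^{-1}\wh X^\#\wh S\wh G_k\wh X,\\
\wh U^\#\wh H_1e=\wh X^\#\wh V_1e,\qquad \wh U'^\top\wh U=\wh X^\top\wh G_0\wh X .
\end{gather*}
By \eqref{eq:small} and the product rule, these four matrices and $\wh\Lambda$ are within $O(\alpha)$ of their counterparts on the left of \eqref{eq:five}. In particular $\Gamma=I+O(\alpha)$, so line 3 changes them by $O(\alpha)$. Since $\Sigma\succeq gI$ and $\wh p_k=p_k+O(\alpha)$, line 4 returns $M_r+O(\alpha)$.

Any other choice in line 1 replaces $\wh U,\wh U'$ by $\wh UQ,\wh U'Q$ with $Q$ invertible, and hence $\Gamma$ by $Q^\top\Gamma Q$. After line 3 the two bases differ by an orthogonal matrix, which leaves $d$ unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use one input and one output, and set all other entries of $B$ and $C$ to zero. Put $\bar u=\log T$. Gaussian inputs are bounded by $\bar u$ with probability $1-o(1)$, so it suffices to treat bounded inputs.

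\paragraph{Step 1: realizations.} Let numbers $\Theta_w$ be given for $|w|\le\ell$. Index the state by these words, and take
\[
(A_ix)_a=x_{ai},\qquad C=\beta e^\top,\qquad B=(\Theta_a/\beta)_a ,
\]
with $x_a=0$ for $|a|>\ell$. This system is nilpotent and has the given Markov parameters. It satisfies $\|A_i\|\le1$ and $\|CA_w\|_F\le\beta$. Coordinate $a$ of $\eta_t$ can affect only $y_{t+|a|}$. So, given the switches, the total noises in the outputs are independent Gaussians. Their variances are at least $1$ and do not depend on $\Theta$.

\paragraph{Step 2: the base system.} Put $c_0=\beta\rho^{r/2}/2$. Let $\Theta_w=c_0$ for $|w|\in\{r-1,r\}$, and $\Theta_w=0$ otherwise. The Hankel matrix is $H_0=\Psi W\Psi^\top$. Here $W_{ij}=c_0\mathbf 1\{i+j\in\{r-1,r\}\}$ for $0\le i,j\le r$, and $\Psi$ is the isometry with entries $\Psi_{a,j}=\sqrt{p_a}\,\mathbf 1\{|a|=j\}$.

The matrix $W/c_0$ is the adjacency matrix of the path $r,0,r-1,1,\dots$ with a loop at its last vertex. Its eigenvalues are $2\cos\varphi$ for $\varphi=\pi(2i-1)/(2r+3)$, $1\le i\le r+1$, with eigenvectors $(\sin j\varphi)_{j=1}^{r+1}$ along the path. They are nonzero and have distinct moduli, since $2r+3$ is odd. Order them as $|\mu_1|>\dots>|\mu_{r+1}|$, with unit eigenvectors $\phi_i$. Then $\phi_i(r)\ne0$, and row $r$ of $W$ gives
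\begin{equation}\label{eq:pi}
\pi_i:=\phi_i(0)\phi_i(r)=\mu_i\phi_i(r)^2/c_0\ne0 .
\end{equation}
Set $g_0=(|\mu_r|-|\mu_{r+1}|)/2$.

We prove the bound for each functional $f\in\{\sigma_1,\dots,\sigma_r,C^{(r)}B^{(r)}\}$. This suffices. Indeed, $|\wh C\wh B-C^{(r)}B^{(r)}|$ is at most $\Delta_{\wh M,M_r}$, and it is $O(d(\wh M,M_r))$ when that distance is at most $1$.

Each $f$ is nonzero at the base system: $C^{(r)}B^{(r)}$ equals $\mu_1\phi_1(0)^2$ if $r=1$, and $-\mu_{r+1}\phi_{r+1}(0)^2$ if $r\ge2$. Multiply $B$ by $1+\bar u^{-2}T^{-1/2}$. This stays in $\Mc$ and multiplies $f$ by the same factor. By the chain rule, the KL divergence between the two data laws is $O(\bar u^{-2})=o(1)$. This proves the bound $\wt\Omega(T^{-1/2})$. It remains to prove $\wt\Omega(T^{-2\lambda/(2\lambda+\chi)})$.

\paragraph{Step 3: the perturbation.} Let $q$ attain the maximum in \eqref{eq:kappa}. For large $k$, round $kq$ to integer letter counts and let $\mathcal T$ be the resulting type class. Rounding changes $k\Ent$ and $k\KL$ by $O(\log k)$.

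At most $k\sqrt{|\mathcal T|}$ words of $\mathcal T$ are proper powers, since $\tau(a^j)\ge\tau(a)^j$. Every other word has a rotation that is a Lyndon word, and two distinct occurrences of a Lyndon word cannot overlap \cite{lot}. Let $\Bc$ be the set of Lyndon words in $\mathcal T$, so that $|\Bc|\ge|\mathcal T|/(2k)$. By Proposition~\ref{prop:types}, there is a constant $c>0$ with
\[
|\Bc|\ge k^{-c}s_*^k,\qquad p(\Bc)\ge k^{-c}\rho^k .
\]
Put $\ell=k+2r$, $\epsilon=\beta^2k^{-c}\rho^\ell$ and $\delta=\sqrt{\epsilon/p(\Bc)}\le\beta$. For $i\in\{1,2\}$ and $b\in\Bc$, define the word $w_{i,b}=1^{r-1}\,i\,b\,1^r$ of length $\ell$. Given signs $\nu$ and $\xi=(\xi_b)_{b\in\Bc}$, add to the base system the Markov parameters
\[
\Theta_{w_{1,b}}=\delta\xi_b,\qquad\Theta_{w_{2,b}}=\nu\delta\xi_b .
\]
Their total energy is at most $\epsilon$. Their Hankel matrix $E$ is a direct sum of blocks, one for each row length, so $\|E\|\le\sqrt\epsilon$. Hence all these systems lie in $\Mc$ for large $k$.

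\paragraph{Step 4: the functionals depend on $\nu$.} We show that
\begin{equation}\label{eq:sep}
f=f_0+\nu c_f\epsilon+O(\epsilon^{3/2}),
\end{equation}
where $f_0$ does not depend on $(\nu,\xi)$ and $c_f\ne0$ is a constant.

Restrict rows and columns to words of length at most $r$. There $E$ vanishes, and $E^\top E$ is diagonal and independent of the signs. The same is true of $EE^\top$, except for the entry at $(1^r,1^{r-1}2)$ and its transpose. So the only part of $\Psi^\top EE^\top\Psi$ that depends on the signs is a term $\nu c_1\epsilon$ in position $(r,r)$, where $c_1=2p_1^{3r-1}p_2$.

Expand the resolvent of $\left[\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right]$, with $H=H_0+E$, on fixed contours around the simple eigenvalues $|\mu_i|$. The unperturbed resolvent equals $1/z$ on words longer than $r$. Between vectors in the range of $\Psi$, the first-order term therefore vanishes, and the second-order term involves only $EE^\top$ and $E^\top E$. The remainder is $O(\epsilon^{3/2})$. For the singular values this gives
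\[
\sigma_i=|\mu_i|+\frac{|E^\top\Psi\phi_i|^2+|E\Psi\phi_i|^2}{2|\mu_i|}+O(\epsilon^{3/2}),\qquad\text{so}\qquad c_f=\frac{c_1\phi_i(r)^2}{2|\mu_i|}\ne0 .
\]
Next, $C^{(r)}B^{(r)}=\frac1{\pi\mathrm i}\oint zG(z)\,dz$. Here the contours surround $|\mu_1|,\dots,|\mu_r|$, and $G(z)$ is the entry of the upper right block of the resolvent at the two empty words. The second-order part of $G(z)$ that depends on the signs is
\[
\nu c_1\epsilon\sum_{i,j=1}^{r+1}\frac{\pi_i\pi_j\mu_j}{(z^2-\mu_i^2)(z^2-\mu_j^2)} .
\]
Integrate in the variable $z^2$. Only the pairs with exactly one index equal to $r+1$ contribute, and
\[
c_f=c_1\pi_{r+1}\sum_{i\le r}\frac{\pi_i}{\mu_i-\mu_{r+1}} .
\]
Every summand is positive, by \eqref{eq:pi} and $|\mu_i|>|\mu_{r+1}|$. This proves \eqref{eq:sep}.

\paragraph{Step 5: the data do not reveal $\nu$.} Draw the $\xi_b$ independently and uniformly. At each time $t>\ell$ of a rollout, let $\omega(t)$ be the last $\ell$ switches. Suppose we are given all switches and the variables
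\[
\wt y_t=\bar u\,\Theta_{\omega(t)}+\mathcal N(0,1),
\]
with independent noises. From these we can simulate the true experiment in time order, without knowing the signs. To obtain $y_t$, add $(u_{t-\ell-1}/\bar u)\wt y_t$ to the base response, and then add independent Gaussian noise to reach the variance from Step 1. Outputs at times $t\le\ell$ do not involve the signs. So it suffices to bound the information in $\wt y$.

Condition on the switches. Let $n_{i,b}$ count the times with $\omega(t)=w_{i,b}$, and put $m_{i,b}=\bar u\delta\sqrt{n_{i,b}}$. The sufficient statistics are independent over $b$. For one $b$, dropping that index, they are
\[
(z_1,z_2)\sim\mathcal N\big(\xi(m_1,\nu m_2),I\big).
\]
Let $\mathbb Q$ be the law in which the two means carry independent uniform signs. Averaged over $\xi$, the density with respect to $\mathbb Q$ is $1+\nu t_1t_2$, where $t_i=\tanh(m_iz_i)$. Also $\Ex_{\mathbb Q}t_i^2\le\min\{1,m_i^2(1+m_i^2)\}\le2m_i^2$. The Hellinger affinity between $\nu=1$ and $\nu=-1$ is thus
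\[
\Ex_{\mathbb Q}\sqrt{1-t_1^2t_2^2}\ge1-4m_1^2m_2^2 .
\]
Occurrences of $w_{1,b}$ and $w_{2,b}$ contain distinct occurrences of $b$, which are disjoint. Hence $\Ex[n_{1,b}n_{2,b}]\le T^2p_b^2$, where $p_b=p(\Bc)/|\Bc|$. Multiply the affinities over $b$ and average over the switches. One minus the total affinity is at most
\[
\frac{4\bar u^4T^2\epsilon^2}{|\Bc|}=O\big(\bar u^4T^2k^{-c}\exp(-k(2\lambda+\chi))\big).
\]
Take $k=\lceil2\log(\bar u^2T)/(2\lambda+\chi)\rceil$. The bound tends to zero, and so does the total variation distance between the two mixtures. By \eqref{eq:sep}, an estimate of $f$ with error below $|c_f|\epsilon/2$ determines $\nu$. Some system therefore forces a larger error with probability at least $1/2-o(1)$. Since $\epsilon=\wt\Omega(T^{-2\lambda/(2\lambda+\chi)})$, the theorem follows. \qed

\medskip
For Remark~\ref{rem:full}, fix $\nu=1$ and take instead $k=\lceil\log(\bar u^2T)/(\lambda+\chi)\rceil$. Then $\Ex[m_{1,b}^2+m_{2,b}^2]\le\bar u^2T\epsilon/|\Bc|=O(1)$. So every guess of $\xi_b$ is wrong with probability $\Omega(1)$. Summing over $b$, the expected squared error in the column $He$ is $\Omega(\epsilon)=\wt\Omega(T^{-\lambda/(\lambda+\chi)})$.

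\subsection{Proof of Proposition~\ref{prop:active}}\label{app:active}
Let $H_L$ be the restriction of $H$ to rows and columns of length at most $L$. Then $\|H-H_L\|_F=\exp(-\Omega(L))$. Together with the gap and $\|H\|_F=O(1)$, this gives
\begin{equation}\label{eq:trace}
\tr(H_LH_L^\top)^L=\sigma_1^{2L}\big(1+O(N^{-1})\big).
\end{equation}
Put $m=L^{16}$. A \emph{list} consists of $m$ independent words drawn from the law $\mu(a)=p_a/(L+1)$, $|a|\le L$. It defines a sampling matrix $\Phi$ by $(\Phi x)_i=x_{a_i}/\sqrt{m\mu(a_i)}$, and $\Ex\Phi^\top\Phi=I$. Given two lists, run one rollout with switch sequence $ab$ for each of the $m^2$ pairs $(a,b)$. Let $X$ have blocks $\frac{L+1}my_{|ab|+1}u_0^\top$. Its conditional mean is $\Phi H_L\Phi'^\top$.

The matrix $H_L^\top\Phi^\top\Phi H_L$ is an average of $m$ independent terms of Frobenius norm $O(L^2)$. Given $\Phi$, so is $\Phi H_L\Phi'^\top\Phi'H_L^\top\Phi^\top$. Two applications of Proposition~\ref{prop:hoeff} with $x=L^2$ give $\|\Phi H_L\Phi'^\top\|^2\le\sigma_1^2+O(L^{-5})$. Given the lists, the blocks of $X$ are independent. Cut them off as in Algorithm~\ref{alg:hankel}, which changes probabilities and means by $\exp(-\Omega(L^2))$. Proposition~\ref{prop:bern} with $x=L^2$ then gives $\|X-\Phi H_L\Phi'^\top\|=O(L^{-3})$. So $\|X\|\le\sigma_1(1+1/L)$ except with probability $\exp(-\Omega(L^2))$.

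Now arrange $2L$ independent lists in a cycle, used alternately for rows and for columns. Form $X_1,\dots,X_{2L}$ from the adjacent pairs, and let
\[
Z=\tr(X_1X_2^\top\cdots X_{2L-1}X_{2L}^\top).
\]
By independence, $\Ex Z=\tr(H_LH_L^\top)^L$. Outside an event of probability $\exp(-\Omega(L^2))$ we have $|Z|=O(m\sigma_1^{2L})$. Also $\Ex Z^2\le\exp(O(L\log L))$, so clipping $Z$ at that level changes its mean by $\exp(-\Omega(L^2))$. By Hoeffding's inequality, the average of $\lfloor N/(2Lm^2)\rfloor$ independent copies of $Z$ has relative error $\wt O(N^{-1/2})$ w.h.p. By \eqref{eq:trace}, its $2L$th root is the required estimate. \qed

\end{document}
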